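# A Short Proof for Approximate Matrix Multiplication over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yao, Li, Chen, Wei and Chen (KDD 2024) showed that a matrix product over a sliding window can be tracked deterministically with correlation error $\varepsilon$, using $O(\varepsilon^{-2}\log(\varepsilon NR))$ columns of memory. We prove this guarantee from a single matrix identity, using an algorithm that never merges blocks during updates. The proof is self-contained and keeps their parameter $\ell=8/\varepsilon$. It also lowers the logarithm in the space and time bounds to $1+\log R$. After one change to the update rule, the same identity saves a further factor $1/\varepsilon$ in space at no asymptotic cost in time. We also give a short direct analysis of their EH-COD algorithm, with its boundary rules corrected.

**CCS CONCEPTS:** Theory of computation → Sketching and sampling.

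**KEYWORDS:** Sliding window, Approximate matrix multiplication, Frequent Directions

## 1 INTRODUCTION

Approximate matrix multiplication (AMM) replaces a large product $XY^T$ by a product $AB^T$ of two thin matrices. In the sliding window model the columns of $X$ and $Y$ arrive in pairs, and only the latest $N$ pairs count. The difficulty is that a compressed sketch cannot forget an individual column.

The main result of Yao et al. [13, Theorem 1 and Section 4.1.3] is a deterministic algorithm for this problem, called EH-COD. Let $m$ be the total dimension of a column pair, and let squared column norms lie in $[1,R]$. Their algorithm returns $O(1/\varepsilon)$ columns with correlation error at most $\varepsilon$. It uses $O(m\varepsilon^{-2}\log(\varepsilon NR))$ space and $O(m\varepsilon^{-1}\log(\varepsilon NR))$ amortized time per column.

Their proof combines the streaming guarantee of Co-occurring Directions (COD), a mergeability lemma, size invariants for a hierarchy of blocks, and a bound on the height of that hierarchy. It then splits the error into three parts and sums one of them over the levels.

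We need none of these steps. Keep one running sketch, and move it to a queue whenever its trace reaches a threshold. Over any window,

$$\text{input}+\text{initial sketch}-\text{final sketch}=\text{queued matrices}+\text{compression losses}.$$

The trace of this identity bounds both the number of queued matrices and the losses. Its spectral norm then bounds the error. It only remains to run one copy for each of about $\log R$ thresholds. Our contributions are as follows.

- We prove the full guarantee above in this way, with smaller space and time bounds (Theorem 1). The whole error analysis is Section 3.3 and Appendix A, and it invokes no sketching result.
- Since [13] states its theorem for a particular algorithm, we also analyze that algorithm directly (Theorem 2). Its printed boundary rules need a correction, as a small example shows.
- We reuse the proof of Theorem 1 to obtain $O(m\varepsilon^{-1}(1+\log R))$ space and amortized time, deterministically (Theorem 3).

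*Paper Organization.* Section 2 discusses earlier work, and Section 3 contains the definitions and two elementary inequalities. Section 4 states Theorems 1 and 2, Section 5 gives the improved algorithm, and Section 6 concludes. The proofs are in the appendices. Theorem 1 does not depend on the other two.

## 2 RELATED WORKS

### 2.1 Approximate Matrix Multiplication

The shrinking step we use is that of Frequent Directions (FD) [3, 7]. Bounding its accumulated losses by their trace is Liberty's short proof of the streaming guarantee [8], and our argument is a windowed form of his. Ye et al. [14] applied FD to AMM by stacking $X$ on $Y$. We do the same after balancing each column pair. COD and its nuclear norm analysis, which we follow in Appendix B, are due to Mroueh et al. [9].

### 2.2 Sliding Window Algorithms

EH-COD builds on exponential histograms [2] and their use for covariance sketching [10]. Our layout is instead that of the waves of Gibbons and Tirthapura [5]: keep a short queue at every scale, and answer from the finest scale that covers the window. Ghashami, Phillips and Li [4] flush either a whole sketch or its heavy directions at a threshold, in the distributed setting.

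The closest works adapt the snapshots of Lee and Ting [6] to matrices. These are DS-FD [15] for covariance, and SO-COD [11] and DS-COD [12] for AMM. They use geometric thresholds and bounded queues, attain $O(m\varepsilon^{-1}(1+\log R))$ space, and prove corresponding lower bounds. They also require periodically restarted auxiliary sketches, incrementally maintained factorizations or Gram matrices, and a lemma for deleting a direction from these. As tabulated in [16], their update time is $O(m/\varepsilon+\varepsilon^{-3})$ per level, although [12] states its bound without the second term.

AeroSketch [16] already dispenses with the auxiliary sketch, and attributes the error to shrinking and to the residual at the start of the window. It finds heavy directions by randomized iteration, which brings a failure probability and extra logarithmic factors.

The ingredients of our algorithm are therefore known. The simplification comes from observing that the guarantee of [13] needs neither a merge hierarchy nor a search for heavy directions. A trace test suffices.

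## 3 PRELIMINARIES

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The relation $E\succeq0$ means that $E$ is symmetric positive semidefinite (PSD). Logarithms are to base 2. As in [13], space counts real numbers, and a thin SVD of an $m\times k$ matrix costs $O(mk^2)$ time.

### 3.2 Problem Setup

At time $t$ we receive $x_t\in\mathbb R^{m_x}$ and $y_t\in\mathbb R^{m_y}$, both with squared norm in $[1,R]$. Let $m=m_x+m_y$ and $0<\varepsilon\le1$. The window is $W=\{i\ge1: t-N<i\le t\}$, and $X_W,Y_W$ are the matrices of its columns. Put $\Gamma=\|X_W\|_F\|Y_W\|_F$.

**Definition 3.1** ([9]). A pair $(A,B)$ is an *$\varepsilon$-correlation sketch* of $(X_W,Y_W)$ if $\|X_WY_W^T-AB^T\|\le\varepsilon\Gamma$.

### 3.3 Frequent Directions

*Stacking.* Let $\rho_i=(\|y_i\|/\|x_i\|)^{1/2}$, and set

$$z_i=\begin{bmatrix}\rho_ix_i\\ y_i/\rho_i\end{bmatrix},\qquad M=\sum_{i\in W}z_iz_i^T,\qquad w=\operatorname{tr}M .$$

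The upper right block of $M$ is $X_WY_W^T$. By Cauchy–Schwarz,

$$w=2\sum_{i\in W}\|x_i\|\|y_i\|\le2\Gamma. \tag{1}$$

*Shrinking.* Let $E\succeq0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. The matrix $\operatorname{Shrink}(E)$ has the same eigenvectors and has eigenvalues $\max(\lambda_i-\lambda_\ell,0)$. It is PSD of rank less than $\ell$.

Call $\Delta=E-\operatorname{Shrink}(E)$ the *loss*. Its eigenvalues are $\min(\lambda_i,\lambda_\ell)$, and the largest $\ell$ of these are equal. Hence

$$\Delta\succeq0,\qquad\|\Delta\|\le\operatorname{tr}(\Delta)/\ell. \tag{2}$$

By the triangle inequality, (2) also holds for any sum of losses.

## 4 APPROXIMATE MATRIX MULTIPLICATION OVER SLIDING WINDOWS

### 4.1 The Flush-FD Algorithm

#### 4.1.1 Algorithm Description

*Main Idea.* There are independent levels $j=0,\dots,\lfloor\log R\rfloor$. Level $j$ has the threshold $\theta_j=2^{j+1}N/\ell$. It holds a PSD *residual* $E$, initially zero, and a queue of timestamped PSD matrices called *snapshots*. The queue retains only its $4\ell$ newest entries.

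*Update Algorithm.* Every level runs Algorithm 1 on every column.

> **Algorithm 1** Flush-FD, step $t$ of a level with threshold $\theta$
>
> 1. $E\leftarrow E+z_tz_t^T$.
> 2. If $\operatorname{tr}E\ge\theta$, enqueue $E$ with timestamp $t$ and set $E\leftarrow0$.
> 3. If $\ell$ divides $t$, set $E\leftarrow\operatorname{Shrink}(E)$.

*Query Algorithm.* For $t\ge N$ we use Algorithm 2.

> **Algorithm 2** Query for Flush-FD
>
> 1. Take the lowest level whose queue has fewer than $4\ell$ snapshots stamped in $W$.
> 2. Set $G\leftarrow0$. For each of these snapshots $S$, set $G\leftarrow\operatorname{Shrink}(G+S)$.
> 3. Write $G=CC^T$, where $C$ has fewer than $\ell$ columns. Return the first $m_x$ rows of $C$ as $A$ and the remaining rows as $B$.

While $t<N$ we also run a level with $\theta=\infty$, and answer by applying line 3 to $G=\operatorname{Shrink}(E)$ for that level.

#### 4.1.2 Approximation Error Analysis

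The following theorem is proved in Appendix A.

**Theorem 1.** *Let $\ell=\lceil8/\varepsilon\rceil$. At every time, Flush-FD returns matrices $A$ and $B$ with fewer than $\ell$ columns such that*

$$\|X_WY_W^T-AB^T\|\le\varepsilon\|X_W\|_F\|Y_W\|_F .$$

#### 4.1.3 Complexity Analysis

*Space Complexity.* Store each PSD matrix as $FF^T$. Line 1 of Algorithm 1 appends one column to $F$, and line 3 leaves fewer than $\ell$ columns. Residuals and snapshots therefore have fewer than $2\ell$ columns. A level takes $O(m\ell^2)$ space, and the total is $O(m\varepsilon^{-2}(1+\log R))$.

*Time Complexity.* Lines 1 and 2 cost $O(m\ell)$. Line 3 is one thin SVD, of cost $O(m\ell^2)$, every $\ell$ steps. The amortized time per column is thus $O(m\varepsilon^{-1}(1+\log R))$. A query performs fewer than $4\ell$ SVDs of the same order of cost.

**Remark 1.** These bounds imply those of [13]. If $\varepsilon N\ge2$, then $1+\log R\le\log(\varepsilon NR)$. Otherwise the window has fewer than $2/\varepsilon$ columns and can be stored exactly. They are also the bounds of [13, Theorem 3], obtained here without randomness. Appendix D shows that $R$ need not be known in advance.

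### 4.2 The EH-COD Algorithm

#### 4.2.1 Algorithm Description

The pseudocode in [13] needs a correction at the ends of the window. Take $x_t=y_t=e_1$ for all $t$, let $N=2\ell$, and query at time $3\ell-1$. The first block has been deleted and the printed query ignores the buffer, so it sees only columns $\ell+1,\dots,2\ell$. The correlation error is $1/2$, however large $\ell$ is.

We analyze the following version. A block $K$ covers an interval of the stream and stores a pair of matrices. Its *size* is $s(K)=\|X_K\|_F\|Y_K\|_F$, measured on the input columns as in the proof in [13] and maintained with two counters. A *compression at index $r$* replaces a pair whose product has SVD $U\Sigma V^T$ by $(U\hat\Sigma^{1/2},V\hat\Sigma^{1/2})$, where $\hat\Sigma=\max(\Sigma-\sigma_rI,0)$.

- New columns enter a buffer, which becomes a block of level 1 once its size reaches $\ell$.
- When level $i$ has $b+1$ blocks, let $K_1$ be its oldest block and $K_2$ the next. If $s(K_1)>2^i\ell$, then $K_1$ moves alone to level $i+1$. Otherwise their concatenation moves there, compressed at index $\ell$ if it has more than $\ell$ columns.
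- A block is deleted when its **last** column expires.
- A query runs COD on the columns of all blocks **and the buffer, skipping expired columns in the buffer and in level 1**. COD appends columns one at a time and compresses at index $\lceil\ell/2\rceil$ whenever it holds $\ell$ nonzero columns.

The corrections are in bold. The second rule makes precise the treatment of oversized blocks, which [13] describes in prose.

#### 4.2.2 Approximation Error Analysis

The next theorem is proved in Appendix B.

**Theorem 2.** *With $\ell=b=\lceil8/\varepsilon\rceil$, this version of EH-COD returns an $\varepsilon$-correlation sketch of $(X_W,Y_W)$ with at most $\ell$ columns, at every time.*

#### 4.2.3 Complexity Analysis

Assume $\varepsilon N\ge2$, as in Remark 1. Inequality (6) below and $\Gamma\le NR$ give $O(\log(\varepsilon NR))$ levels, each using $O(mb\ell)$ space. The blocks compressed at one level cover disjoint intervals of more than $\ell$ columns, so each level costs $O(m\ell)$ amortized time. These are the bounds of [13].

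## 5 IMPROVED ALGORITHM WITH SMALLER SNAPSHOTS

The proof of Theorem 1 needs the threshold to bound only the spectral norm of the residual. So instead of flushing everything, we can add a new column gradually until an eigenvalue reaches $\theta$. We then remove that eigenpair, together with the unused part of the column.

Because the eigenvalue is known in advance, the classical formula for rank-one updates [1] gives its eigenvector without an SVD. We call the resulting algorithm Peel-FD. Its query, and its treatment of $t<N$, are those of Flush-FD.

> **Algorithm 3** Peel-FD, step $t$ of a level with threshold $\theta$
>
> 1. $z\leftarrow z_t$, $\;u\leftarrow(\theta I-E)^{-1}z$, $\;\gamma\leftarrow z^Tu$, $\;v\leftarrow u/\|u\|$.
> 2. $E\leftarrow E+zz^T$.
> 3. If $\gamma\ge1$, enqueue $S=\theta vv^T+(1-1/\gamma)zz^T$ with timestamp $t$ and set $E\leftarrow E-S$.
> 4. If $\ell$ divides $t$, set $E\leftarrow\operatorname{Shrink}(E)$.

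**Theorem 3.** *With $\ell=\lceil8/\varepsilon\rceil$, Peel-FD satisfies the conclusion of Theorem 1. Its space and its amortized time per column are both $O(m\varepsilon^{-1}(1+\log R))$.*

**Remark 2.** This is the space bound of [11, 12], with neither an $\varepsilon^{-3}$ term in the time nor the randomization of [16]. It also implies the bounds given for DI-COD in [13, Theorem 2 and Section 4.2.3].

## 6 CONCLUSION

The sliding window guarantee of [13] follows from one identity, by taking first its trace and then its spectral norm. The same argument covers a variant whose space is linear in $1/\varepsilon$. We have not addressed the sparsity-dependent running time of [13, Theorem 4], or behavior in finite precision.

## A PROOF OF THEOREM 1

Let $t\ge N$, and fix a level with threshold $\theta$. After every step the residual has trace below $\theta$ and fewer than $2\ell$ columns. In particular, every such residual $E$ and every snapshot $S$ satisfy

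$$0\preceq E\preceq\theta I,\qquad\operatorname{rank}E\le2\ell,\qquad S\succeq0,\qquad\operatorname{tr}S\ge\theta. \tag{P}$$

Let $E'$ and $E''$ be the residuals after steps $t-N$ and $t$. Let $S_1,\dots,S_k$ be all the snapshots created during $W$, and let $G$ be the result of applying line 2 of Algorithm 2 to them. Whatever leaves the residual is a snapshot or a loss, so

$$M+E'-E''\;=\;\sum_{i=1}^kS_i+D_0\;=\;G+D. \tag{3}$$

Here $D_0$ is the sum of the losses during $W$, and $D$ is $D_0$ plus the losses incurred in forming $G$.

The left side of (3) has trace at most $w+2\ell\theta$, and every term of the other two expressions is PSD. Hence $k\theta$ and $\operatorname{tr}D$ are both at most $w+2\ell\theta$. Also $M-G=(E''-E')+D$, where $-\theta I\preceq E''-E'\preceq\theta I$ by (P) and $\|D\|\le\operatorname{tr}(D)/\ell$ by (2). Therefore

$$k\le2\ell+w/\theta,\qquad\|M-G\|\le3\theta+w/\ell. \tag{4}$$

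Since $2N\le w\le2NR$, the level $j^*=\lfloor\log(w/(2N))\rfloor$ exists, and $\theta_{j^*}\le w/\ell<2\theta_{j^*}$. By (4), this level has $k<4\ell$. The query therefore selects a level with $\theta\le\theta_{j^*}\le w/\ell$.

The selected queue has dropped no snapshot stamped in $W$, since otherwise it would hold $4\ell$ newer ones. So (4) applies to the matrix $G$ that the query computes. As $X_WY_W^T-AB^T$ is a block of $M-G$, inequality (1) gives

$$\|X_WY_W^T-AB^T\|\le\|M-G\|\le4w/\ell\le8\Gamma/\ell\le\varepsilon\Gamma .$$

For $t<N$, the level with $\theta=\infty$ gives $M=G+D$ with $D$ a sum of losses. Then $\|M-G\|\le w/\ell\le\varepsilon\Gamma$ by (2) and (1). ∎

## B PROOF OF THEOREM 2

For a list of column pairs $(a_i,c_i)$, let $\mu=\sum_i\|a_i\|\|c_i\|$. For an interval $K$, let $\mu(K)$ be this quantity for its input columns. By Cauchy–Schwarz, $s$ is superadditive on disjoint intervals and $\mu(K)\le s(K)$.

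*Compression.* By the triangle inequality for the nuclear norm, the singular values of $\sum_ia_ic_i^T$ sum to at most $\mu$. A compression at index $r\ge\ell/2$ leaves a pair with $\mu=\operatorname{tr}\hat\Sigma\le\operatorname{tr}\Sigma-r\sigma_r$. It thus lowers $\mu$ by at least $\ell\sigma_r/2$, while changing the product by $\sigma_r$ in spectral norm. Concatenation adds both the products and the values of $\mu$.

The output arises by these two operations from the columns of $P\cup W$, where $P$ is the set of expired columns that the query does not skip. All compressions together therefore change the product by at most $(2/\ell)\,\mu(P\cup W)$. With $p=\mu(P)$, we get

$$\|X_WY_W^T-AB^T\|\le p+\tfrac2\ell(p+\Gamma). \tag{5}$$

*Expired columns.* Write $K^-$ for $K$ without its last column. Every block of level $i$ satisfies

$$s(K)\ge2^{i-1}\ell,\qquad\mu(K^-)\le2^i\ell .$$

This holds at level 1 by the buffer rule, and it persists when an oversized block moves up. For a merge at level $i$, superadditivity gives $s(K)\ge2^i\ell$, and $\mu(K^-)\le s(K_1)+\mu(K_2^-)\le2^{i+1}\ell$.

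If no block lies above level 1, then $p=0$. Otherwise let the oldest block $K$ lie at level $L\ge2$. Its last column is active, so $P\subseteq K^-$ and $p\le2^L\ell$.

Level $L-1$ held at least $b-1$ blocks just after its most recent promotion. These are newer than $K$, so they lie inside $W$. Hence

$$(b-1)2^{L-2}\ell\le\Gamma. \tag{6}$$

Thus $p\le4\Gamma/(b-1)\le4\varepsilon\Gamma/7$. Since $2/\ell\le\varepsilon/4\le1/4$, the right side of (5) is at most $(5/7+1/4)\varepsilon\Gamma<\varepsilon\Gamma$. ∎

**Remark 3.** The proof in [13] assumes that level $L-1$ is full and that the expiring block has size at most $2^L\ell$. Under those assumptions our argument also covers the printed boundary rules. By (6), the omitted active columns have $\mu\le2^L\ell+\ell\le5\Gamma/(b-1)$. Compression adds at most $2\Gamma/\ell$, for the same total of $(5/7+1/4)\varepsilon\Gamma$.

## C PROOF OF THEOREM 3

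*Error.* Identity (3) holds for Peel-FD too, so Appendix A applies once we verify (P). We show by induction that $0\preceq E\prec\theta I$ after every step.

Let $E$ be the residual before a step, and put $H=\theta I-E\succ0$. Then $z=Hu$ and $\gamma=u^THu>0$. Cauchy–Schwarz for the inner product defined by $H$ gives

$$(z^Ta)^2\le\gamma\,a^THa\qquad\text{for all }a,$$

with equality exactly when $a$ is a multiple of $u$.

If $\gamma<1$, it follows that $E+zz^T\prec\theta I$. If $\gamma\ge1$, it follows that the PSD matrix $T=E+zz^T/\gamma$ has the simple largest eigenvalue $\theta$, with eigenvector $v$. The new residual $T-\theta vv^T$ is $T$ with this eigenvalue replaced by zero, so it satisfies the invariant. The snapshot is PSD and has trace at least $\theta$.

In both cases the rank grows by at most one. Shrinking only lowers eigenvalues, and it brings the rank below $\ell$ every $\ell$ steps. This proves (P).

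*Cost.* A snapshot takes two columns. Store $E$ and $H^{-1}-\theta^{-1}I$ as sums of $O(\ell)$ terms $c\,aa^T$ with $c\in\mathbb R$, so that multiplying a vector by $H^{-1}$ costs $O(m\ell)$. A step appends at most two terms to each sum, by the Sherman–Morrison formula

$$(H+c\,aa^T)^{-1}=H^{-1}-\frac{c\,(H^{-1}a)(H^{-1}a)^T}{1+c\,a^TH^{-1}a}.$$

When $\gamma\ge1$, first add $\theta vv^T$ to $H$ and then subtract $zz^T/\gamma$. Every matrix inverted is then positive definite.

Every $\ell$ steps, compute an orthonormal basis for the $O(\ell)$ vectors representing $E$ and diagonalize $E$ in it, in $O(m\ell^2)$ time. After shrinking, reset the two sums to

$$E=\sum_{i<\ell}\lambda_iq_iq_i^T,\qquad H^{-1}-\theta^{-1}I=\sum_{i<\ell}\Big(\frac1{\theta-\lambda_i}-\frac1\theta\Big)q_iq_i^T .$$

Each level therefore uses $O(m\ell)$ space and $O(m\ell)$ amortized time. ∎

## D REMOVING ADVANCE KNOWLEDGE OF $R$

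Let $J_t=\lfloor\log\max_{i\le t}\|x_i\|\|y_i\|\rfloor$, and keep only the levels $0,\dots,J_t$. When a column raises $J_t$, create the new levels as copies of the current top level before processing that column. Replace $4\ell$ by $6\ell$ in the queue capacity and in the query.

Level $j$ now behaves as if it had run from the start with the nondecreasing threshold $\tau_i=\theta_{\min(j,J_i)}\le\theta_j$. The error estimate in (4) still holds with $\theta=\theta_j$.

To count snapshots, consider $\operatorname{tr}(E)/\tau_i$. It is at most $2\ell$ when the window starts, and each snapshot lowers it by at least 1. Neither shrinking nor raising the threshold increases it. Since $\|z_i\|^2<2^{J_i+2}$, column $i$ raises it by

$$\|z_i\|^2/\tau_i\le\|z_i\|^2/\theta_j+2\ell/N .$$

Hence $k\le4\ell+w/\theta_j$. The level $j^*$ of Appendix A satisfies $j^*\le J_t$ and has $k<6\ell$, and the rest of that proof is unchanged. ∎
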